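\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\KwG}{\text{Kw-G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\title{Closure of the Kumaraswamy generalized family under random minima of identically distributed Archimedean samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
Let $X_1,X_2,\ldots$ have a common Kumaraswamy generalized (Kw-G) distribution with a continuous baseline and an Archimedean survival copula. Let $N$ be an independent sample size, not identically one. We ask when the random minimum $X_{1:N}$ is again Kw-G, with the same baseline, for all values of the shape parameters. Under independence or a Gumbel copula, this forces $N$ to be constant. We prove that it happens under some Archimedean copula if and only if $P(N=1)=0$. No moment condition on $N$ is needed, and the generators we construct are completely monotone. The random minimum then multiplies the hazard rate by a constant, which cannot exceed the smallest value of $N$. Given this constant and the law of $N$, the copula is unique under a regular variation condition. For these copulas, and samples sharing the baseline and the first shape parameter, we give an exact criterion for the usual stochastic, hazard rate, reversed hazard rate and likelihood ratio orders. We also show that closure under random maxima requires $N$ to have an infinite moment of some order below one.

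\medskip
\noindent{\bf Keywords:} Random minima; Kumaraswamy generalized family; Archimedean copula; complete monotonicity; stochastic orders.

\section{Introduction}

Let $X_1,X_2,\ldots$ be lifetimes, and let $N$ be a positive integer-valued random variable independent of them. The random minimum $X_{1:N}=\min\{X_1,\ldots,X_N\}$ and the random maximum $X_{N:N}=\max\{X_1,\ldots,X_N\}$ describe series and parallel systems whose number of components is not known in advance. For independent observations, stochastic comparisons of these variables were developed by \citet{SW} and \citet{Bar}. A second line of work concerns the families of distributions that are reproduced by random extremes. \citet{MO} constructed such families for geometric $N$, and \citet{VG1,VG2} characterized, under regularity conditions, the parametric models for $N$ for which their construction works. The observations are independent in these papers too.

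A random variable has the Kumaraswamy generalized distribution, written $X\sim\KwG(\alpha,\gamma;G)$, if its survival function is
\[
\bar F(x)=(1-G^{\alpha}(x))^{\gamma},\qquad \alpha,\gamma>0,
\]
where $G$ is a baseline distribution function. The family is due to \citet{CC} and extends the distribution of \citet{Kum}. The minimum of $n$ independent $\KwG(\alpha,\gamma;G)$ variables is $\KwG(\alpha,n\gamma;G)$, which makes the family convenient for series systems. \citet{KC} compared minima of independent Kw-G samples of fixed size. Recently, \citet{DB} studied Kw-G samples that have both a random size and an Archimedean dependence structure; see also \citet{Das} for random numbers of insurance claims.

The model of Das and Balakrishnan suggests a question that does not appear to have been raised. Can the minimum remain in the Kw-G family when the sample is dependent and its size is random? We show that this amounts to finding an Archimedean generator $\psi$ and a constant $c>1$ such that
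\begin{equation}\label{main}
E[\psi(Nt)]=\psi(t)^{c},\qquad t\ge0.
\end{equation}
For constant $N=n$, the Gumbel generator $\psi(t)=e^{-t^{\theta}}$ is a solution, with $c=n^\theta$. This is the positive stable frailty model of \citet{Hou}. \citet{GR} proved that Gumbel copulas are the only Archimedean extreme-value copulas, and \citet{HHN} studied general dependent sequences whose copula diagonal is a power for each fixed $n$. These results do not carry over to random $N$, because a mixture of distinct powers is never a power.

If $\psi$ is the Laplace transform of $Z$ and $c$ is an integer, then \eqref{main} reads
\begin{equation}\label{stable}
Z_1+\cdots+Z_c\overset{d}{=}NZ,
\end{equation}
where the $Z_i$ are independent copies of $Z$ and $N$ is independent of $Z$. The well-studied generalizations of stability put the random factors on the other side, as in $Z\overset{d}{=}W(Z_1+\cdots+Z_c)$; see \citet{Gui}, \citet{ABM} and \citet{HL}. Those equations can be solved by iterating a map that takes Laplace transforms to Laplace transforms. The natural iteration for \eqref{main} extracts a $c$th root at every step, and roots need not preserve complete monotonicity. This is the main difficulty.

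In this article, we prove that \eqref{main} has a completely monotone solution for some $c>1$ if and only if $P(N=1)=0$. Thus dependence can cancel exactly the randomness of any sample size $N\ge2$, however heavy or irregular its tail. More precisely, let $m\geq2$ be the smallest value of $N$. No $c>m$ is possible, while every $c\in(1,m^{\theta_0}]$ is possible for some $\theta_0>0$. When $m\ge P(N=m)^{-8}$, the exponent $\theta_0$ depends only on $P(N=m)$. This gives positive solutions of \eqref{stable} for suitable non-degenerate $N$.

Section \ref{prelim} collects the definitions. Section \ref{results} contains the characterization, a uniqueness theorem, and the consequences for stochastic orders and random maxima. Two applications are described in Section \ref{app}, and Section \ref{concl} records what remains open.

Throughout, $G$ is continuous, monotonicity is meant in the weak sense, and $\ln$ denotes the principal logarithm unless stated otherwise.

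\section{Preliminaries}\label{prelim}

By a \emph{generator} we mean a continuous function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is completely monotone, that is, $(-1)^j\psi^{(j)}\ge0$ on $(0,\infty)$ for all $j\geq0$. We write $\phi=\psi^{-1}$. Complete monotonicity is exactly the condition under which
\[
C_\psi(u_1,\ldots,u_n)=\psi(\phi(u_1)+\cdots+\phi(u_n))
\]
is a copula for every $n$ \citep{Kim}, as is needed when $N$ is unbounded. By Bernstein's theorem, $\psi(t)=E[e^{-tZ}]$ for a positive random variable $Z$, called the frailty. The generators $\psi(t)$ and $\psi(at)$, $a>0$, define the same copula.

We write $X\le_{st}Y$ if $\bar F_X\le\bar F_Y$. We write $X\le_{hr}Y$, $X\le_{rh}Y$ and $X\le_{lr}Y$ if, respectively, $\bar F_Y/\bar F_X$, $F_Y/F_X$ and the density ratio $f_Y/f_X$ are increasing. The likelihood ratio order implies the hazard rate and reversed hazard rate orders, and each of these implies the usual stochastic order \citep{SS}.

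Finally, let $\Hc$ be the parabola $t=(1+iy)^2$, $y\in\mathbb R$, oriented by increasing $y$. Hankel's formula states that
\begin{equation}\label{hankel}
\frac1{2\pi i}\int_{\Hc}e^{at}t^{-\tau}\,dt=\frac{a^{\tau-1}}{\Gamma(\tau)},\qquad a,\tau>0.
\end{equation}

\section{Main results}\label{results}

We work under the following assumption. Remark \ref{hetero} explains why the variables are taken to be identically distributed.

\begin{assumption}\label{ass}
The variables $X_1,X_2,\ldots$ have the common distribution $\KwG(\alpha,\gamma;G)$, and $(X_1,\ldots,X_n)$ has survival copula $C_\psi$ for every $n$. The positive integer-valued variable $N$ is independent of them, and $P(N=1)<1$. We denote by $m$ the smallest integer with $P(N=m)>0$, and put
\[
p=P(N=m),\qquad \ell=\ln m,\qquad L=\ln(1/p),\qquad \xi=\ln N.
\]
\end{assumption}

Conditioning on $N$ gives
\[
\bar F_{X_{1:N}}(x)=D(\bar F(x)),\qquad\text{where } D(u)=E[\psi(N\phi(u))].
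\]
We call the family \emph{closed under random minima} for $(\psi,N)$ if, for all $\alpha,\gamma>0$, there exist $\alpha',\gamma'>0$ with $X_{1:N}\sim\KwG(\alpha',\gamma';G)$. The first theorem reduces this property to \eqref{main}.

\begin{theorem}\label{reduce}
Let Assumption \ref{ass} hold. The Kw-G family is closed under random minima for $(\psi,N)$ if and only if \eqref{main} holds for some $c>1$. In that case $X_{1:N}\sim\KwG(\alpha,c\gamma;G)$ and $c\le m$. In particular, $P(N=1)=0$.
\end{theorem}

\begin{proof}
Equation \eqref{main} says that $D(u)=u^c$, which gives closure with the stated parameters. Conversely, assume closure. The choice $(\alpha,\gamma)=(1,1)$ gives $D(1-v)=(1-v^a)^c$ on $(0,1)$ for some $a,c>0$. The choice $(1,2)$ then gives
\[
\{1-(2v-v^2)^a\}^c=(1-v^{a'})^{c'},\qquad 0<v<1,
\]
for some $a',c'>0$. Letting $v\to0$, we find $a'=a$ and $c'=2^ac$. Letting $v\to1$, we find $c'=2c$. Hence $a=1$ and $D(u)=u^c$. Since $D(u)<u$ on $(0,1)$, we have $c>1$.

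Next, \eqref{main} implies
\begin{equation}\label{sandwich}
p\,\psi(mt)\le\psi(t)^c\le\psi(mt).
\end{equation}
Jensen's inequality gives $\psi(mt)\ge\psi(t)^m$, so $p\,\psi(t)^m\le\psi(t)^c$. Letting $t\to\infty$ yields $c\le m$, and hence $m\geq2$.
\end{proof}

The next theorem describes the possible solutions. The limit used in its proof is the standard one for B\"ottcher's functional equation.

\begin{theorem}\label{unique}
Let Assumption \ref{ass} hold, let $\psi$ satisfy \eqref{main} with $c>1$, and define $\theta\in(0,1]$ by $c=m^\theta$. Then there is a positive $\ell$-periodic function $\omega$ such that
\begin{equation}\label{tails}
p^{1/(c-1)}e^{-t^\theta\omega(\ln t)}\le\psi(t)\le e^{-t^\theta\omega(\ln t)},\qquad t>0.
\end{equation}
Given $c$ and the law of $N$, the function $\omega$ determines $\psi$. Moreover, at most one copula arises from solutions for which $-\ln\psi$ is regularly varying at infinity.
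\end{theorem}

\begin{proof}
Put $h(x)=-\ln\psi(e^x)$. Then \eqref{sandwich} becomes
\begin{equation}\label{step}
h(x+\ell)\le c\,h(x)\le h(x+\ell)+L.
\end{equation}
So $c^{-j}h(x+j\ell)$ decreases in $j$ to a limit $h_\infty(x)\ge0$, and $0\le h-h_\infty\le L/(c-1)$. The function $h_\infty$ is increasing and unbounded, and satisfies $h_\infty(x+\ell)=c\,h_\infty(x)$. It is therefore positive, and $\omega(x)=e^{-\theta x}h_\infty(x)$ has the required properties.

If two solutions have the same $\omega$, then $d=\sup|h_1-h_2|$ is finite. Equation \eqref{main} gives $cd\le d$, so $d=0$. Finally, suppose that $-\ln\psi$ is regularly varying with index $\theta'$. Then $h_\infty(x+a)=e^{\theta'a}h_\infty(x)$ for all $x$ and $a$. Hence $\theta'=\theta$ and $\omega$ is constant, and rescaling $t$ makes this constant equal to one.
\end{proof}

\begin{remark}
Suppose that $N$ is non-degenerate. A solution of \eqref{main} must have $\psi'(0+)=-\infty$, since otherwise differentiation at zero gives $c=E[N]>m$. This excludes the independence, Frank and Ali--Mikhail--Haq copulas. Clayton copulas violate \eqref{tails}. Gumbel copulas fail because $E[e^{-N^as}]\equiv e^{-cs}$ forces $N^a=c$. A new family of generators is therefore needed.
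\end{remark}

To construct it, we need four lemmas. The first three produce a solution of \eqref{main} and continue it to the complex plane, and the fourth is a positivity criterion for its inverse Laplace transform. From here until the end of the proof of Theorem \ref{exist}, we assume that $m\ge2$, so that $\ell>1/2$. For $0<\theta\le1$, put
\[
c=m^\theta,\qquad \eps=c-1\ge\theta\ell,\qquad B=\theta L/\eps\le L/\ell .
\]

\begin{lemma}\label{real}
There is a continuous, increasing and concave function $r:[0,\infty)\to[0,L/\eps]$ with $r(0)=0$ such that
\[
\psi_\theta(t)=\exp\{-t^\theta-r(t^\theta)\}
\]
satisfies \eqref{main}.
\end{lemma}

\begin{proof}
Equation \eqref{main} is equivalent to $r=Tr$, where
\[
Tr(s)=-\frac1c\ln E\big[\exp\{-(N^\theta-c)s-r(N^\theta s)\}\big].
\]
The functions $r$ with the listed properties form a complete metric space under the supremum distance. The map $T$ preserves this space. Indeed, $Tr$ is continuous and vanishes at zero. It is increasing because $N^\theta\ge c$, and concave by H\"older's inequality. Keeping only the event $\{N=m\}$ gives $Tr\le(L+L/\eps)/c=L/\eps$. Since $T$ is a contraction with constant $1/c$, it has a fixed point.
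\end{proof}

We now write $h(x)=-\ln\psi_\theta(e^x)=s+r(s)$, where $s=e^{\theta x}$. Then $h$ increases strictly from $0$ to $\infty$, satisfies \eqref{step}, and solves
\begin{equation}\label{heq}
e^{-c\,h(x)}=E[e^{-h(x+\xi)}].
\end{equation}
Until smoothness has been established, primes denote right derivatives. Put
\[
k(x)=\theta h(x)-h'(x)=\theta\{r(s)-sr'(s)\}.
\]
This function vanishes for a Gumbel generator. The properties of $r$ show that
\begin{equation}\label{mono}
k\text{ is increasing},\qquad e^{-\theta x}h'(x)\text{ is decreasing},
\end{equation}
and
\begin{equation}\label{bounds}
0\le k\le B,\qquad 0\le h'(x)-\theta e^{\theta x}\le B.
\end{equation}

By \eqref{heq}, $e^{c\,h(x)-h(x+\xi)}$ is a probability density with respect to the law of $\xi$. Let $E_x$ denote the corresponding expectation. For a real or complex function $v$, put
\[
\Pi v(x)=E_x[v(x+\xi)],\qquad \V v=\Pi(|v|^2)-|\Pi v|^2 .
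\]
Since $e^{-h}$ is a convex function of $s$, monotone convergence allows us to differentiate \eqref{heq} from the right. This gives
\begin{equation}\label{eigen}
\Pi h'=c\,h'.
\end{equation}
In the next two lemmas, $C$ denotes constants that depend only on $p$.

\begin{lemma}\label{variance}
For all $\theta\in(0,1]$ and $x\in\mathbb R$, we have $\V h'(x)\le C\theta^{5/4}$.
\end{lemma}

\begin{proof}
Fix $x$, and consider the non-negative variables
\[
\Delta=h(x+\xi)-h(x+\ell),\qquad K=k(x+\xi)-k(x+\ell).
\]
By \eqref{step}, the density defining $E_x$ is at most $e^{-\Delta}/p$. Hence $E_x[(1+\Delta)^3]\le C$.

By Jensen's inequality, $\Pi h(x)-c\,h(x)\le\ln E_x[e^{h(x+\xi)-c\,h(x)}]=0$. Together with \eqref{eigen} and \eqref{bounds}, this gives $\Pi k\le ck\le k+\theta L$ on $\mathbb R$. As $k$ is increasing and $\xi\ge\ell$, we obtain
\begin{equation}\label{first}
E_x[K]\le\theta L,\qquad k(y+\ell)-k(y)\le\theta L\quad\text{for all }y.
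\end{equation}

We claim that
\begin{equation}\label{osc}
k(z)-k(y)\le\sqrt\theta\,\big[3L+2\{h(z)-h(y)\}\big],\qquad y\le z.
\end{equation}
By \eqref{first}, $k$ increases by at most $3L\sqrt\theta$ on any interval of length $\theta^{-1/2}$. This settles the case $z-y\le\theta^{-1/2}$. Otherwise, choose $y'\in[y,y+\theta^{-1/2}]$ at which $h'$ does not exceed its average over this interval, so that $h'(y')\le\sqrt\theta\{h(z)-h(y)\}$. Then
\[
k(z)-k(y')=\theta\{h(z)-h(y')\}+h'(y')-h'(z)\le2\sqrt\theta\{h(z)-h(y)\},
\]
and \eqref{osc} follows.

Thus $K\le C\sqrt\theta(1+\Delta)$, and the Cauchy--Schwarz inequality gives
\[
E_x[K^2]\le(E_x[K])^{1/2}(E_x[K^3])^{1/2}\le C\theta^{5/4}.
\]
Since $h'(x+\xi)-h'(x+\ell)=\theta\Delta-K$, we conclude that
\[
\V h'(x)\le2\theta^2E_x[\Delta^2]+2E_x[K^2]\le C\theta^{5/4}.\qedhere
\]
\end{proof}

In the next proof, a convex change of variable absorbs a quadratic error term. This device is familiar from backward stochastic differential equations with quadratic growth \citep{Kob}.

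\begin{lemma}\label{complex}
If $\theta$ is sufficiently small, depending only on $p$, then $h$ extends holomorphically to the strip $|\im z|<5$. There it satisfies \eqref{heq} and $\re h\ge-1$, and $|h(z)|/(1+e^{\theta\re z})$ is bounded. Moreover, in the strip $|\im z|\le4$,
\begin{itemize}
\item[(i)] $|k'(z)|+|k''(z)|\le C\theta^{1/4}$;
\item[(ii)] $\eps\sum_j|k'(z_j)|\le C\theta$ whenever the real parts of the points $z_j$ are at least $1/2$ apart.
\end{itemize}
\end{lemma}

\begin{proof}
The function $q=\sum_{j\ge0}c^{-j-1}\Pi^j(\V h')$ is the unique bounded solution of
\begin{equation}\label{qeq}
c\,q=\Pi q+\V h'.
\end{equation}
By Lemma \ref{variance}, $0\le q\le C\theta^{5/4}/\eps\le C\theta^{1/4}$.

\emph{Step 1: an iteration.} Let $\Omega=\{\zeta:\re\zeta>0,\ |\zeta|<10\}$. For $\zeta\in\Omega$, define functions $v_n(x)=v_n(x,\zeta)$ of the real variable $x$ by $v_0=0$ and
\begin{align}
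U_n&=\zeta\{h'(x+\xi)-c\,h'(x)\}+v_n(x+\xi)-\Pi v_n(x),\nonumber\\
c\,v_{n+1}(x)&=\Pi v_n(x)-\ln E_x[e^{-U_n}].\label{iter}
\end{align}
Put $b=30L+2$, $M=4e^b$ and $\Phi(y)=y+My^2$. We show by induction that $v_n$ is well defined and holomorphic in $\zeta$, and that
\begin{equation}\label{inv}
\Phi(|v_n|)\le100Mq.
\end{equation}

Assume this for $n$, and put $\sigma=100\,\V h'+\V v_n$. Then $|v_n|\le C\theta^{1/4}$ and $\sigma\le C\theta^{1/2}$. So for small $\theta$, uniformly in $n$, $x$ and $\zeta$,
\begin{equation}\label{small}
|v_n|\le1,\qquad e^b\sigma\le1/2,\qquad M(2|\Pi v_n|+M\sigma/2)\le1.
\end{equation}
By \eqref{bounds}, $h'(x+\xi)-c\,h'(x)\ge-cB$, and $cB=B+\theta L\le3L$. Since $\re\zeta>0$, it follows that $\re U_n\ge-b$. Taylor's formula then gives
\[
|e^{-U_n}-1+U_n|\le e^b|U_n|^2/2 .
\]
By \eqref{eigen}, $E_x[U_n]=0$ and $E_x[|U_n|^2]\le2\sigma$. Hence $|E_x[e^{-U_n}]-1|\le e^b\sigma\le1/2$. Thus $v_{n+1}$ is well defined and holomorphic in $\zeta$, and
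\[
c|v_{n+1}|\le|\Pi v_n|+2e^b\sigma=|\Pi v_n|+M\sigma/2.
\]
Using the last inequality in \eqref{small} and the identity $|\Pi v_n|^2=\Pi(|v_n|^2)-\V v_n$, we obtain
\begin{align*}
c\,\Phi(|v_{n+1}|)&\le\Phi(c|v_{n+1}|)\le\Phi(|\Pi v_n|)+M\sigma\\
&\le\Pi\{\Phi(|v_n|)\}-M\V v_n+M\sigma\le100M(\Pi q+\V h').
\end{align*}
By \eqref{qeq}, this is \eqref{inv} for $n+1$.

\emph{Step 2: the continuation.} Put $\zeta(w)=(e^{\theta w}-1)/\theta$. Suppose that $w$ is real and $\zeta=\zeta(w)\in(0,10)$. Then \eqref{iter} can be written as
\[
c\,v_{n+1}(x)=-\ln E_x\big[\exp\big(-\zeta\{h'(x+\xi)-c\,h'(x)\}-v_n(x+\xi)\big)\big],
\]
and the map $v_n\mapsto v_{n+1}$ contracts the supremum distance by the factor $1/c$. The function $x\mapsto h(x+w)-h(x)-\zeta h'(x)$ is bounded by Lemma \ref{real} and \eqref{bounds}, and it is a fixed point by \eqref{heq}. It is therefore the limit of $v_n$.

By \eqref{inv} and Vitali's theorem, $v_n(x,\cdot)$ converges on all of $\Omega$ to a holomorphic function $v(x,\cdot)$ with $|v(x,\cdot)|\le\min\{1,Cq(x)\}$. For small $\theta$, the map $\zeta(\cdot)$ sends the rectangle $R=\{1<\re w<5,\ |\im w|<5\}$ into $\Omega$. So the formula
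\begin{equation}\label{ext}
h(x+w)=h(x)+\zeta(w)h'(x)+v(x,\zeta(w)),\qquad w\in R,
\end{equation}
continues $h$ to $x+R$. These continuations agree on their overlaps by the identity theorem, and so define $h$ on the strip $|\im z|<5$. The bounds on $\re h$ and $|h|$ follow from \eqref{ext}. Since $e^{-h}$ is bounded, the series in \eqref{heq} converges uniformly in the strip, and \eqref{heq} holds there.

\emph{Step 3: the estimates.} The operator $\theta\partial_w-\partial_w^2$ annihilates $1$ and $\zeta(w)$, so \eqref{ext} gives
\[
k'(x+w)=(\theta\partial_w-\partial_w^2)\,v(x,\zeta(w)).
\]
By Cauchy's estimates,
\begin{equation}\label{cauchy}
|k'(z)|+|k''(z)|\le Cq(x)\qquad\text{if }|\im z|\le4\text{ and }2\le\re z-x\le4.
\end{equation}
This proves (i). Differentiating \eqref{heq} twice and using \eqref{eigen}, we find $c\,h''=\Pi h''-\V h'$ on $\mathbb R$, and hence $c\,k'=\Pi k'+\V h'$. As $k'$ is bounded, it equals $q$ on $\mathbb R$. Therefore $\int_{\mathbb R}q\le B$ by \eqref{bounds}.

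Now average \eqref{cauchy} over $x\in[\re z_j-4,\re z_j-2]$ and sum over $j$. No point lies in more than five of these intervals, so $\sum_j|k'(z_j)|\le CB$. Since $\eps B=\theta L$, this proves (ii).
\end{proof}

The last lemma is a uniform version of the classical saddle-point approximation. Let $\Sigma=\{w:\re w>-2,\ |\im w|<4\}$.

\begin{lemma}\label{saddle}
There is an absolute constant $\eta>0$ with the following property. Suppose that $u$ is holomorphic on $\Sigma$ and real on $\Sigma\cap\mathbb R$, and that
\[
u'(0)\ge1/2,\qquad |u''|\le\eta(1+|u'|)\ \text{ on }\Sigma.
\]
Then
\[
I=\frac1{2\pi i}\int_{\Hc}e^{t-u(\ln t)}\,dt>0.
\]
\end{lemma}

\begin{proof}
Take $\eta\le1/2$. For $w_0,w_0+w\in\Sigma$, Gronwall's inequality along the segment joining them gives
\begin{equation}\label{gron}
|u'(w_0+w)-u'(w_0)|\le(1+|u'(w_0)|)(e^{\eta|w|}-1).
\end{equation}
In particular, $u(\ln t)=o(|t|)$ as $|t|\to\infty$. So $I$ converges, and by Cauchy's theorem $\Hc$ may be replaced by $\tau\Hc$ for any $\tau\ge1/4$. By symmetry, $I$ is real.

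For small $\eta$, \eqref{gron} gives $u'(-\ln4)\ge u'(0)\{1-3(4^\eta-1)\}>1/4$. It also gives $u'(w)<e^w$ for large real $w$. Hence there is $\tau>1/4$ with $u'(\ln\tau)=\tau$. Integrating over $\tau\Hc$ and rescaling, we see that $I$ is a positive multiple of
\[
J=\frac1{2\pi i}\int_{\Hc}e^{\tau(t-1-\ln t)}e^{-Q(t)}\,dt,\qquad Q(t)=u(\ln\tau+\ln t)-u(\ln\tau)-\tau\ln t.
\]
For $t=(1+iy)^2$ we have $|\ln t|\le\min\{2|y|,\ \pi+\ln(1+y^2)\}$. So \eqref{gron} yields
\[
|Q(t)|\le5\tau\eta\,|\ln t|^2e^{|\ln t|/2}\le C_0\eta\tau y^2
\]
with an absolute constant $C_0$. Assume that $C_0\eta\le1/2$.

Let $J_0$ be the integral $J$ with $Q$ replaced by zero. By \eqref{hankel} and Stirling's bound $\Gamma(\tau)\le\sqrt{2\pi}\,\tau^{\tau-1/2}e^{-\tau+1/(12\tau)}$,
\[
J_0=\frac{e^{-\tau}\tau^{\tau-1}}{\Gamma(\tau)}\ge\frac1{4\sqrt\tau}.
\]
On $\Hc$ we have $|e^{\tau(t-1-\ln t)}|\le e^{-\tau y^2}$ and $|dt|\le2(1+|y|)\,dy$. As $\tau>1/4$, it follows that
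\[
|J-J_0|\le\frac{C_0\eta}{\pi}\int_{\mathbb R}\tau y^2e^{-\tau y^2/2}(1+|y|)\,dy\le\frac{C_1\eta}{\sqrt\tau}
\]
with an absolute constant $C_1$. Hence $J>0$ if $\eta$ is small enough.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{exist}
Let $N$ be any integer-valued random variable with $N\ge2$, let $m$ be its smallest value, and let $p=P(N=m)$. There is $\theta_0\in(0,1]$ such that $\psi_\theta$ is completely monotone for all $\theta\in(0,\theta_0]$. Hence, for every $c\in(1,m^{\theta_0}]$, some generator satisfies \eqref{main}. If $m\ge p^{-8}$, then $\theta_0$ can be chosen to depend only on $p$.
\end{theorem}

\begin{proof}
We treat two cases together. In Case I, $m\ge p^{-8}$, so that $B\le1/8$. In this case all constants $C$, and all smallness requirements on $\theta$, will depend only on $p$. In Case II, $m<p^{-8}$. Here they may depend on the law of $N$, and we take $\theta$ so small that $c\le3/2$.

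\emph{Step 1: Laplace inversion.} Put $g=h'e^{-h}=-(e^{-h})'$. By Lemma \ref{complex} and Cauchy's estimates, $g$ is bounded on $|\im z|\le4$. Thus
\[
\Psi(t)=-\psi_\theta'(t)=g(\ln t)/t
\]
is holomorphic on $\mathbb C\setminus(-\infty,0]$, and $t\Psi(t)$ is bounded there. For $y>0$, let
\[
\rho(y)=\frac1{2\pi i}\int_{\kappa\Hc}e^{yt}\Psi(t)\,dt,
\]
which does not depend on $\kappa>0$. Given $a>0$, take $\kappa<a$. Applying Fubini's theorem and then closing the contour to the right, we get
\[
\int_0^\infty e^{-ay}\rho(y)\,dy=\frac1{2\pi i}\int_{\kappa\Hc}\frac{\Psi(t)}{a-t}\,dt=\Psi(a).
\]
If $\rho\ge0$, then $-\psi_\theta'$ is completely monotone, and so is $\psi_\theta$. Taking $\kappa=1/y$ and $x=-\ln y$, we see that it suffices to prove
\begin{equation}\label{goal}
\frac1{2\pi i}\int_{\Hc}e^t\,g(x+\ln t)\,\frac{dt}t\ge0\qquad\text{for all }x\in\mathbb R.
\end{equation}

\emph{Step 2: a region where $h'$ has no zeros.} Define $x_0$ by $\theta h(x_0)=1/4$. We claim that $h'\ge\lambda$ on $[x_0,\infty)$ for some $\lambda>0$ that does not depend on $\theta$. In Case I, we have $h'=\theta h-k\ge1/8$ there. In Case II, \eqref{mono} gives
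\[
h(y+\xi)-h(y)\le h'(y)(N^\theta-1)/\theta\le h'(y)(N-1).
\]
So, for $y\ge x_0$, equation \eqref{heq} yields
\[
E[e^{-h'(y)(N-1)}]\le e^{-\eps h(y)}\le m^{-1/4}.
\]
We may therefore define $\lambda$ by $E[e^{-\lambda(N-1)}]=m^{-1/4}$.

Now let $z\in x_0+\Sigma$ and $y=\max\{\re z,x_0\}$, so that $|z-y|<5$. Since $(e^{-\theta z}h'(z))'=-e^{-\theta z}k'(z)$, Lemma \ref{complex}(i) gives
\[
|h'(z)-e^{\theta(z-y)}h'(y)|\le C\theta^{1/4}.
\]
Hence $|h'|\ge\lambda/2$ on $x_0+\Sigma$ for small $\theta$. On this half-strip, let $\ln h'$ be the holomorphic logarithm that is real on the real axis, and put $f=k'/h'=\theta-h''/h'$. As $f'=k''/h'-f(\theta-f)$, we have
\begin{equation}\label{fbound}
|f|+|f'|\le C\theta^{1/4}\qquad\text{on }x_0+\Sigma.
\end{equation}

\emph{Step 3: a mixture representation.} Fix $x\in\mathbb R$. Let $S_j=x+\xi_1+\cdots+\xi_j$, where the $\xi_j$ are independent copies of $\xi$, and let $\nu=\min\{j\ge0:S_j\ge x_0\}$. This stopping time is bounded because $\xi_j\ge\ell$. Differentiating \eqref{heq} gives
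\[
g(z)=c^{-1}e^{\eps h(z)}E[g(z+\xi)].
\]
Iterating this identity up to time $\nu$, we obtain
\begin{equation}\label{mixture}
e^{-w}g(x+w)=E\big[c^{-\nu}e^{-u(w)}\big],\qquad w\in\Sigma,
\end{equation}
where $u$ is the random function
\[
u(w)=w+h(S_\nu+w)-\ln h'(S_\nu+w)-\eps\sum_{j<\nu}h(S_j+w).
\]
The function $g$ is bounded, and $S_j\in[x,x_0)$ for $j<\nu$. By the growth bound in Lemma \ref{complex}, $|e^{-u(\ln t)}|\le\exp(A|t|^\theta)$ on $\Hc$, where $A$ depends on $x$ and $\theta$ but not on the path. Since we may assume $\theta<1$, we can insert \eqref{mixture} into \eqref{goal} and interchange the integral and the expectation. It thus remains to verify the hypotheses of Lemma \ref{saddle} for every path.

\emph{Step 4: verification.} The function $u$ is holomorphic on $\Sigma$ and real on the real axis, and
\[
u'(w)=1-\theta+f(S_\nu+w)+h'(S_\nu+w)-\eps\sum_{j<\nu}h'(S_j+w).
\]
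Since $h''-\theta h'=-k'$, it follows that
\[
u''(w)-\theta u'(w)=-\theta(1-\theta)+(f'-\theta f-k')(S_\nu+w)+\eps\sum_{j<\nu}k'(S_j+w).
\]
By \eqref{fbound} and both parts of Lemma \ref{complex}, $|u''|\le\theta|u'|+C\theta^{1/4}$. For small $\theta$, this is at most $\eta(1+|u'|)$, uniformly in $x$ and in the path.

To bound $u'(0)$ from below, we show that
\begin{equation}\label{drift}
h'(S_\nu)-\eps\sum_{j<\nu}h'(S_j)\ge-3/8.
\end{equation}
This is clear if $\nu=0$, so let $\nu\geq1$. By \eqref{mono},
\[
h(y)-h(y-\ell)\ge h'(y)\int_0^\ell e^{-\theta a}\,da=\frac{\eps h'(y)}{c\theta}.
\]
The intervals $(S_j-\ell,S_j]$ are disjoint, and $h$ is positive and increasing. Therefore
\[
\eps\sum_{j<\nu}h'(S_j)\le c\theta h(S_{\nu-1}).
\]
In Case II, the right side is at most $c/4\le3/8$. In Case I, \eqref{step} and \eqref{bounds} show that it is at most $\theta h(S_\nu)+\theta L\le h'(S_\nu)+1/8+\theta L$. So \eqref{drift} holds in both cases for small $\theta$.

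Consequently, $u'(0)\ge5/8-C\theta^{1/4}\ge1/2$ for small $\theta$, again uniformly in $x$ and in the path. Lemma \ref{saddle} now gives \eqref{goal}.
\end{proof}

Theorems \ref{reduce}, \ref{unique} and \ref{exist} together answer the question raised in the Introduction.

\begin{corollary}\label{answer}
Let $N$ be a positive integer-valued random variable, not identically one. There is a generator $\psi$ such that the Kw-G family is closed under random minima for $(\psi,N)$ if and only if $P(N=1)=0$. In that case, for each $c\in(1,m^{\theta_0}]$, exactly one copula $C_\psi$ satisfies \eqref{main} with $-\ln\psi$ regularly varying at infinity.
\end{corollary}

\begin{remark}\label{sums}
Fix $p\in(0,1)$ and an integer $c\ge2$. By the last assertion of Theorem \ref{exist}, equation \eqref{stable} has a positive solution $Z$ for every $N$ with $P(N=m)=p$, provided that $m$ is large enough. For example, if $N$ is uniform on $\{m,m+1\}$ and $m$ is large, there is a positive $Z$ with $Z_1+Z_2\overset d=NZ$. With this frailty, the minimum of $N$ dependent lifetimes has the same law as the minimum of two independent ones, for every common marginal distribution.
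\end{remark}

The following counterexample shows that a restriction on $\theta$ is needed in Theorem \ref{exist}, although Lemma \ref{real} gives a decreasing, log-convex solution for every $\theta\le1$.

\begin{counterexample}\label{cex}
Let $P(N=2)=P(N=3)=1/2$, and suppose that a generator satisfies \eqref{main} with $c=2$, so that $\theta=1$. Since $-\ln\psi(t)/t$ is decreasing, the function $\omega$ in \eqref{tails} is constant, and we may take $\omega=1$. Then $1/2\le E[e^{-t(Z-1)}]\le1$ for all $t>0$. Writing $b_j=P(Z=j)$, we deduce that $Z\ge1$ and $b_1\ge1/2$.

Let $\mu(y)=P(Z\le y,\ Z\notin\mathbb Z)$ for $y\geq1$. From $Z_1+Z_2\overset d=NZ$, we get
\[
\mu(y)\le2b_1\mu(y)\le P(NZ\le y+1,\ NZ\notin\mathbb Z)\le\mu\Big(\frac{y+1}2\Big).
\]
Iteration gives $\mu(y)\le\mu(1+)=0$, so $Z$ is integer-valued. Comparing the probabilities of the values $2$, $3$ and $4$ on the two sides gives $b_1=1/2$, $b_2=1/4$ and $b_3=1/16$. Then $P(Z_1+Z_2=5)\ge2b_2b_3>0$, whereas $P(NZ=5)=0$. Hence no such generator exists.
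\end{counterexample}

\begin{remark}\label{hetero}
If $N$ is non-degenerate, no generator makes $X_{1:N}$ a Kw-G variable for all \emph{heterogeneous} choices $X_i\sim\KwG(\alpha_i,\gamma_i;G)$. To see this, take all $\alpha_i=1$, with $\gamma_i=\gamma$ for $i\le m$ and $\gamma_i=1$ for $i>m$. As $\gamma\to0$, the survival function of $X_{1:N}$ at a point where $G=v\in(0,1)$ tends to
\[
S(v)=E[\psi((N-m)\phi(1-v))].
\]
This function is strictly decreasing, with values in $(p,1)$. Suppose that it is a pointwise limit of functions $(1-v^{a_j})^{d_j}$, and pass to a subsequence with $a_j\to a\in[0,\infty]$. For $v_1<v_2$, the ratio $\ln(1-v_1^{a_j})/\ln(1-v_2^{a_j})$ must tend to $\ln S(v_1)/\ln S(v_2)\in(0,1)$. It tends to $1$ if $a=0$ and to $0$ if $a=\infty$. Hence $0<a<\infty$ and $S(v)=(1-v^a)^d$ for some $d>0$, which contradicts $S>p$.
\end{remark}

\citet{DB} leave the hazard rate, reversed hazard rate and likelihood ratio orders open for dependent observations. For random minima under the copulas obtained above, there is an exact criterion, which allows the two samples to have different sizes and different generators.

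\begin{theorem}\label{orders}
Let Assumption \ref{ass} hold for $X_i\sim\KwG(\alpha,\gamma;G)$ with $(\psi_1,N_1)$, and for $Y_i\sim\KwG(\alpha,\delta;G)$ with $(\psi_2,N_2)$, where $G$ is absolutely continuous. Suppose that these pairs satisfy \eqref{main} with constants $c_1$ and $c_2$. Then, for each $*\in\{st,hr,rh,lr\}$,
\[
X_{1:N_1}\le_*Y_{1:N_2}\iff c_1\gamma\ge c_2\delta .
\]
For any $N_1,N_2\ge2$, such generators exist, and they can be chosen to give any one of $c_1<c_2$, $c_1=c_2$ and $c_1>c_2$.
\end{theorem}

\begin{proof}
The two survival functions are $(1-G^\alpha)^{c_1\gamma}$ and $(1-G^\alpha)^{c_2\delta}$, so the usual stochastic order forces $c_1\gamma\ge c_2\delta$. Conversely, the density ratio $f_{Y_{1:N_2}}/f_{X_{1:N_1}}$ is proportional to $(1-G^\alpha)^{c_2\delta-c_1\gamma}$, which is increasing under this inequality. The last assertion holds because Theorem \ref{exist} provides all constants sufficiently close to one, for both sample sizes.
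\end{proof}

We end this section with random maxima. As in \citet{DB}, $C_\psi$ is now taken to be the copula of the sample instead of its survival copula. Closure is defined as before, with $X_{N:N}$ in place of $X_{1:N}$.

\begin{theorem}\label{maxima}
Let Assumption \ref{ass} hold with $C_\psi$ as the copula.
\begin{itemize}
\item[(i)] The subfamily $\{G^\alpha:\alpha>0\}$, obtained for $\gamma=1$, is closed under random maxima for some generator if and only if $P(N=1)=0$.
\item[(ii)] If the whole Kw-G family is closed under random maxima, then $X_{N:N}\sim\KwG(\alpha,c\gamma;G)$ for a constant $c\in(0,1)$, and $E[N^c]=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Here $F_{X_{N:N}}=D(F)$. Closure in (i) is therefore equivalent to $D(u)=u^c$ for some $c>1$, and Theorems \ref{reduce} and \ref{exist} apply.

For (ii), we have $\bar F_{X_{N:N}}=\tilde D(\bar F)$, where $\tilde D(u)=1-D(1-u)>u$ on $(0,1)$. The first part of the proof of Theorem \ref{reduce} shows that $\tilde D(u)=u^c$, now with $c<1$. The union bound gives $u^c\le E[\min\{Nu,1\}]$. The variables $u^{-c}\min\{Nu,1\}$ are bounded by $N^c$ and tend to zero as $u\to0$. If $E[N^c]$ were finite, dominated convergence would give a contradiction.
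\end{proof}

\begin{remark}
The order of the moment in (ii) is sharp. Under independence, the Sibuya law with generating function $1-(1-s)^c$ gives closure, and it has finite moments of all orders below $c$.
\end{remark}

\section{Applications}\label{app}

We illustrate the results in the two settings considered by \citet{DB}.

\subsection{Biostatistics}

In the first-activation scheme of \citet{Coo}, a patient has $N$ latent cells with incubation times $X_i$, and relapse occurs at time $X_{1:N}$. Suppose that $N\ge2$, and that the incubation times are identically distributed with an Archimedean survival copula. For any law of $N$, Theorem \ref{exist} gives a frailty under which the relapse time has survival function $\bar F^c$, whatever the marginal $\bar F$ is. Kw-Weibull incubation times then give a Kw-Weibull relapse time. Moreover, a treatment whose only effect is to multiply the marginal hazard by a constant has that same hazard ratio for relapse.

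Any two laws for $N$ on $\{2,3,\ldots\}$ can be matched with the same $c$. So, if the generator is left unspecified, there are relapse-time data compatible with both laws. This remains true when the marginal distribution is known and can be varied by the experimenter.

\subsection{Transportation theory}

Suppose that a shipment contains $N$ defective units, and that the $i$th of them would cause an accident after a distance $X_i$. Assume that these distances have a common continuous distribution and share a frailty, which represents the transport conditions. If the cumulative hazard of the accident-free distance $X_{1:N}$ is $c>1$ times that of a single unit, then \eqref{main} holds. Theorem \ref{reduce} then shows that $N\geq c$ almost surely. Thus the hazard ratio is a lower bound for the number of defective units in every shipment. It gives no upper bound on their mean number: by Remark \ref{sums}, even $c=2$ is compatible with $E[N]=\infty$.

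\section{Concluding remarks}\label{concl}

We have determined the sample sizes for which some Archimedean survival copula keeps the random minimum of identically distributed Kw-G variables inside the family. Apart from $N\equiv1$, they are exactly those with $P(N=1)=0$. The generators $\psi_\theta$ reduce to Gumbel generators when $N$ is constant, and in general they can be computed from the contraction in Lemma \ref{real}.

Two questions remain open. First, for a given $N\geq2$, the set of attainable constants $c$ contains $(1,m^{\theta_0}]$ and is contained in $(1,m]$. Counterexample \ref{cex} shows that the second inclusion can be strict, but we have not determined this set or computed $\theta_0$. Second, for closure of the whole family under random maxima, Theorem \ref{maxima} gives only a necessary condition. It would be interesting to know which heavy-tailed sample sizes admit a suitable copula.

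\begin{thebibliography}{99}

\bibitem[Alsmeyer et~al.(2012)]{ABM}
Alsmeyer, G., Biggins, J. D. and Meiners, M. (2012). The functional equation of the smoothing transform. \emph{Annals of Probability}, 40, 2069--2105.

\bibitem[Bartoszewicz(2001)]{Bar}
Bartoszewicz, J. (2001). Stochastic comparisons of random minima and maxima from life distributions. \emph{Statistics \& Probability Letters}, 55, 107--112.

\bibitem[Cooner et~al.(2007)]{Coo}
Cooner, F., Banerjee, S., Carlin, B. P. and Sinha, D. (2007). Flexible cure rate modeling under latent activation schemes. \emph{Journal of the American Statistical Association}, 102, 560--572.

\bibitem[Cordeiro and de~Castro(2011)]{CC}
Cordeiro, G. M. and de Castro, M. (2011). A new family of generalized distributions. \emph{Journal of Statistical Computation and Simulation}, 81, 883--898.

\bibitem[Das(2026)]{Das}
Das, S. (2026). Ordering results for extreme claim amounts based on random number of claims. arXiv:2603.24640.

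\bibitem[Das and Balakrishnan(2025)]{DB}
Das, S. and Balakrishnan, N. (2025). Ordering results for random maxima and minima from two dependent Kumaraswamy generalized distributed samples. arXiv:2508.14855.

\bibitem[Genest and Rivest(1989)]{GR}
Genest, C. and Rivest, L.-P. (1989). A characterization of Gumbel's family of extreme value distributions. \emph{Statistics \& Probability Letters}, 8, 207--211.

\bibitem[Guivarc'h(1990)]{Gui}
Guivarc'h, Y. (1990). Sur une extension de la notion de loi semi-stable. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 26, 261--285.

\bibitem[Herrmann et~al.(2024)]{HHN}
Herrmann, K., Hofert, M. and Ne\v{s}lehov\'a, J. G. (2024). Limiting behavior of maxima under dependence. arXiv:2405.02833.

\bibitem[Hougaard(1986)]{Hou}
Hougaard, P. (1986). A class of multivariate failure time distributions. \emph{Biometrika}, 73, 671--678.

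\bibitem[Hu and Lin(2020)]{HL}
Hu, C.-Y. and Lin, G. D. (2020). Necessary and sufficient conditions for unique solution to functional equations of Poincar\'e type. arXiv:2005.06459.

\bibitem[Kimberling(1974)]{Kim}
Kimberling, C. H. (1974). A probabilistic interpretation of complete monotonicity. \emph{Aequationes Mathematicae}, 10, 152--164.

\bibitem[Kobylanski(2000)]{Kob}
Kobylanski, M. (2000). Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Annals of Probability}, 28, 558--602.

\bibitem[Kumaraswamy(1980)]{Kum}
Kumaraswamy, P. (1980). A generalized probability density function for double-bounded random processes. \emph{Journal of Hydrology}, 46, 79--88.

\bibitem[Kundu and Chowdhury(2018)]{KC}
Kundu, A. and Chowdhury, S. (2018). Ordering properties of sample minimum from Kumaraswamy-G random variables. \emph{Statistics}, 52, 133--146.

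\bibitem[Marshall and Olkin(1997)]{MO}
Marshall, A. W. and Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641--652.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New York.

\bibitem[Shaked and Wong(1997)]{SW}
Shaked, M. and Wong, T. (1997). Stochastic comparisons of random minima and maxima. \emph{Journal of Applied Probability}, 34, 420--425.

\bibitem[Valero and Ginebra(2024)]{VG1}
Valero, J. and Ginebra, J. (2024). On statistical model extensions based on randomly stopped extremes. arXiv:2412.15997.

\bibitem[Valero and Ginebra(2026)]{VG2}
Valero, J. and Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly stopped model extensions. arXiv:2609.30106.

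\end{thebibliography}

\end{document}
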